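# An Order-Optimal Trade-off Between Controller Interconnections and Output Voltage in Passive Reciprocal Circuits

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A linear circuit with $m$ controlled ports can be optimized by convex methods if its passive controller may interconnect the ports freely. This paper determines how much of that optimum survives when only $s$ interconnections are allowed. The setting is a strictly passive reciprocal network at one frequency, with one source and one output voltage whose magnitude is to be maximized. The designer chooses where the interconnections go, and the element values are restricted only by passivity. For $1\le s\le m-1$, a fraction $s/(4m)$ of the convex optimum can always be attained in polynomial time, however strongly coupled or resonant the network is. This guarantee is best possible up to a constant factor, and no positive guarantee exists for $s=0$. Without reciprocity of the network, none exists for any $s<m-1$. Moreover, unless P = NP, no polynomial-time method improves the guarantee by a factor $m^{\varepsilon}$, even when it is compared only with the best controller having $s$ interconnections.

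## I. INTRODUCTION

Many antenna and microwave design tasks reduce to choosing the terminations of a passive multi-port network. Lavaei, Babakhani, Hajimiri and Doyle [1], [2] studied three kinds of terminations. Switches lead to an NP-complete problem, and separate passive loads lead to a rank minimization problem, which they treated heuristically. A general reciprocal passive network leads to a convex problem, but may need too many components. Those works identified a trade-off between ease of design and ease of implementation, without quantifying it.

The same model now appears in the study of reconfigurable surfaces with interconnected elements. For one source and one output, a tree of $m-1$ interconnections performs as well as a complete network. This was shown in [3] for uncoupled elements, and in [4], [5] under mutual coupling. Budgets below $m-1$ are analyzed in [6], [7] for particular channel models without mutual coupling, and channel-dependent placement of interconnections is proposed in [8]. For a given coupled network, the work [9] computes upper bounds on the performance of binary loads by semidefinite relaxation. To the author's knowledge, no guarantee depending only on $m$ and $s$ has been available for general networks with $s<m-1$.

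The difficulty is that the load on one port changes how all other ports act on the output. The change of variables used in [4], [5] removes this coupling, but does not preserve the sparsity of the controller.

This paper proves two results.

- Every strictly passive reciprocal circuit admits a controller with $s$ interconnections that attains $s/(4m)$ of the optimal output magnitude, and it can be found in polynomial time. In particular, one interconnection always recovers $1/(16m^2)$ of the optimal received power, whereas separate loads may recover nothing.
- Improving this guarantee by a factor $m^\varepsilon$ is NP-hard, even for circuits in which switches alone nearly attain the convex optimum.

Section II states the problems, and Section III contains the two theorems. Section IV gives examples showing that the order $s/m$ is exact and that reciprocity is needed.

## II. MOTIVATION AND PROBLEM FORMULATION

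Consider the circuit of [1] with one open-circuited output port, $m\ge2$ controlled ports and one input port held at unit voltage. Its admittance matrix $Y_s=[W_{jk}]_{j,k=1}^3$, partitioned in this order, is symmetric with $\mathrm{Re}\,Y_s\succ0$. A *controller* is a symmetric matrix $Y\in\mathbf C^{m\times m}$ with $\mathrm{Re}\,Y\succeq0$. The output voltage equals

$$h(Y)=h_0+a^T(W+Y)^{-1}b, \tag{1}$$

where

$$h_0=-\frac{W_{13}}{W_{11}},\quad a=-\frac{W_{21}}{W_{11}},\quad b=\frac{W_{21}W_{13}}{W_{11}}-W_{23},\quad W=W_{22}-\frac{W_{21}W_{12}}{W_{11}}.$$

The matrix $W$ is symmetric, and $R:=\mathrm{Re}\,W\succ0$. Conversely, given any quadruple $(h_0,a,b,W)$ with these two properties, the matrix

$$Y_s=\begin{bmatrix}\kappa&a^T&-h_0\\ a&W+aa^T/\kappa&b-h_0a/\kappa\\ -h_0&(b-h_0a/\kappa)^T&\kappa\end{bmatrix} \tag{2}$$

is strictly passive for large $\kappa>0$ and has output $h(Y)/\kappa$. Such a quadruple will therefore be called a *circuit* with $m$ ports.

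An *interconnection* of $Y$ is a pair $j<k$ with $Y_{jk}\ne0$. A controller without interconnections is *decoupled*, and one with $\mathrm{Re}\,Y=0$ is *lossless*. Define

$$V=\sup_Y|h(Y)|,\qquad V_s=\sup\{|h(Y)|: Y\text{ has at most }s\text{ interconnections}\}.$$

The received power, which is the first objective in the antenna example of [1], is proportional to $|h|^2$. The numbers $V$ and $V_0$ correspond to the controller classes in Problems 2 and 3 of [1]. A closed switch is a limit of loads, so $V_0$ also bounds every switch setting.

*Problem 1:* Determine the infimum of $V_s/V$ over all circuits with $m$ ports and $V>0$.

*Problem 2:* Determine what fraction of $V_s$ a polynomial-time algorithm can guarantee with at most $s$ interconnections.

In statements about algorithms, the circuit data have rational real and imaginary parts. The symbol $|\cdot|$ denotes the modulus, the Euclidean norm or the spectral norm, as appropriate.

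## III. MAIN RESULTS

### A. Unrestricted and decoupled controllers

For $p,q\in\mathbf C^m$, introduce the notation

$$\langle p,q\rangle=\tfrac12p^TR^{-1}\bar q,\qquad \|p\|=\langle p,p\rangle^{1/2},\qquad \Delta(Y)=(W+Y)^{-1}-\tfrac12R^{-1}.$$

Define the *center* and the *radius* of the circuit as

$$h_c=h_0+\tfrac12a^TR^{-1}b,\qquad \rho=\|a\|\,\|b\|.$$

Thus $h(Y)=h_c+a^T\Delta(Y)b$. The first lemma is essentially known [1], [4], [5].

*Lemma 1:* The following statements hold.

i) Every controller satisfies $|p^T\Delta(Y)q|\le\|p\|\|q\|$ for all $p,q$.

ii) The values of $h$ over tridiagonal controllers are dense in the disc with center $h_c$ and radius $\rho$.

Consequently, $V=V_{m-1}=|h_c|+\rho$.

*Proof:* See the appendix. ∎

The next lemma is a form of the observation of Harrington and Mautz [10] that any real mode can be resonated by separate reactive loads.

*Lemma 2:* Given $c\in\mathbf C^m$, $\theta>0$ and $\gamma\in\mathbf C$ with $|\gamma|=1$, there is a lossless decoupled controller $Y$ such that

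$$|p^T\Delta(Y)c-\gamma\langle p,c\rangle|\le\theta\|p\|\quad\text{for all }p\in\mathbf C^m.$$

*Proof:* Take $\zeta$ with $\bar\zeta^2=\gamma$. Choose $u$ such that $\|u-\zeta c\|\le\theta/2$ and the real vector $x=R^{-1}\mathrm{Re}\,u$ has no zero entry. Let $Y=iB$, where $B$ is diagonal with

$$B_{kk}=\big(\mathrm{Im}\,u-(\mathrm{Im}\,W)x\big)_k/x_k.$$

Then $(W+Y)x=u$. Hence $\Delta(Y)u=\frac12R^{-1}\bar u$, which means $p^T\Delta(Y)u=\langle p,u\rangle$. By Lemma 1 and the Cauchy–Schwarz inequality, replacing $u$ with $\zeta c$ changes each side by at most $\theta\|p\|/2$. Division by $\zeta$ gives the claim. ∎

### B. Sparse passive circuit optimization

Suppose that a set $A$ of ports is terminated by fixed lossless loads $iB_A$, and let $F$ be the set of remaining ports. Put $E=(W_{AA}+iB_A)^{-1}$ and

$$W'=W_{FF}-W_{FA}EW_{AF},\qquad p'=p_F-W_{FA}Ep_A\quad(p\in\mathbf C^m).$$

For $Y=iB_A\oplus Y'$, block inversion yields

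$$p^T(W+Y)^{-1}q=p_A^TEq_A+p'^T(W'+Y')^{-1}q'. \tag{3}$$

Moreover, if $x_A=-EW_{AF}x_F$, then

$$\mathrm{Re}(x_F^*W'x_F)=x^*Rx. \tag{4}$$

Therefore $(h_0+a_A^TEb_A,\,a',\,b',\,W')$ is again a circuit, called a *reduced circuit*. Its norm and radius are denoted by $\|\cdot\|'$ and $\rho'$.

The following lemma is the key step. It shows that about half of the ports can be terminated while half of the radius is kept, apart from a loss that some decoupled controller already realizes as output.

*Lemma 3:* Let $m\ge3$ and $\eta>0$. There exist lossless decoupled controllers $Y_1,\dots,Y_N$ and a reduced circuit with $1+\lceil(m-1)/2\rceil$ ports such that

$$2\rho'+\max_j|h(Y_j)|\ge\rho-\eta. \tag{5}$$

*Proof:* Assume $\rho>0$, since the claim is trivial otherwise. Replacing $(a,b)$ with $(\lambda a,b/\lambda)$, or $(h_0,b)$ with $(-h_0,-b)$, changes neither $|h|$ nor any radius. One may thus assume that

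$$\|a\|^2=\|b\|^2=\rho,\qquad \mathrm{Re}\langle a,b\rangle\ge0.$$

With $c=a+b$, it follows that $|\langle p,c\rangle|\ge\rho$ for both $p\in\{a,b\}$.

Let $r=\lfloor(m-1)/2\rfloor$, and take an odd multiple $N$ of $2r+1$ so large that

$$\rho\Big(1-\cos\frac{\pi}{2N}\Big)\le\frac\eta2. \tag{6}$$

Put $\gamma=-e^{i\pi/N}$. Then $\gamma^N=1$ and $|1-\gamma|=2\cos\frac{\pi}{2N}$. The index $j$ is read modulo $N$ from now on.

*Step 1: A cycle of decoupled controllers.* By Lemma 2, there are lossless decoupled controllers $Y_j$ with

$$|p^T\Delta(Y_j)c-\gamma^j\langle p,c\rangle|\le\eta/2,\qquad p\in\{a,b\}. \tag{7}$$

Write $Z_j=(W+Y_j)^{-1}$ and $\sigma=\rho-\eta-\max_j|h(Y_j)|$. Relations (6) and (7) give

$$|p^T(Z_j-Z_{j+1})c|\ge2\rho-2\eta.$$

Since $Z_j$ is symmetric, both choices of $p$ satisfy

$$p^TZ_jc=p^TZ_jp+h(Y_j)-h_0.$$

Consequently,

$$|p^T(Z_j-Z_{j+1})p|\ge2\sigma,\qquad p\in\{a,b\}. \tag{8}$$

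*Step 2: A cycle of reduced circuits.* Identify the first $2r+1$ ports with the residues modulo $2r+1$, and set

$$A_j=\{jr+1,\dots,jr+r\}.$$

These sets have period $N$, and $A_j\cap A_{j+1}=\emptyset$. Terminate $A_j$ with the loads that $Y_j$ places there. Let $\alpha_j(p)$ be the value of $(\|p'\|')^2$ in the resulting reduced circuit.

By disjointness, some decoupled controller agrees with $Y_j$ on $A_j$ and with $Y_{j+1}$ on $A_{j+1}$. Call it $H$, and put $Z=(W+H)^{-1}$. Equation (3) and Lemma 1, applied in the two reduced circuits, give

$$|p^T(Z_j-Z)p|\le2\alpha_j(p),\qquad |p^T(Z-Z_{j+1})p|\le2\alpha_{j+1}(p).$$

Together with (8), this shows that

$$\alpha_j(p)+\alpha_{j+1}(p)\ge\sigma,\qquad p\in\{a,b\}. \tag{9}$$

*Step 3: Parity.* By (9), the set $\{j:\alpha_j(a)<\sigma/2\}$ contains no two cyclically consecutive indices. Since $N$ is odd, it has at most $(N-1)/2$ elements. The same holds for $b$, so some index $j$ belongs to neither set. Its reduced circuit has $m-r=1+\lceil(m-1)/2\rceil$ ports and radius

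$$\rho'=\sqrt{\alpha_j(a)\alpha_j(b)}\ge\sigma/2.$$

This is (5). ∎

The sets $A_j$ form the standard odd cycle in a Kneser graph. Their role is to preserve the access of the remaining ports to the source and to the output simultaneously.

*Theorem 1:* For every circuit with $m$ ports and every $1\le s\le m-1$, there is a controller $Y$ with at most $s$ interconnections such that

$$|h(Y)|\ge\frac{s}{4m}\,V. \tag{10}$$

Its interconnections lie along one path through at most $s+1$ ports, and all other ports carry separate lossless loads. Such a controller can be computed in deterministic polynomial time.

*Proof:* Assume $V>0$, and choose $\eta$ between $V/(8m^2)$ and $V/(4m^2)$. Let $t$ be the least nonnegative integer with $2^ts\ge m-1$. Then $2^t\le2(m-1)/s$.

First apply Lemma 2 with $c=b$ and $\gamma=\pm1$. This gives two decoupled controllers whose outputs are within $\eta$ of $h_c\pm\langle a,b\rangle$. One of these outputs has magnitude at least $|h_c|-\eta$.

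Next apply Lemma 3 successively $t$ times. After $k$ applications, the circuit has $1+\lceil(m-1)/2^k\rceil$ ports. This number is at least $3$ for $k<t$, and lies between $2$ and $s+1$ for $k=t$. Denote the radii by $\rho_0=\rho,\rho_1,\dots,\rho_t$.

Every decoupled controller formed along the way extends, by the loads fixed earlier, to a decoupled controller of the original circuit with the same output. Let $\tau$ be the largest output magnitude among all of them, including the first two. Lemmas 1 and 3 imply

$$\rho_0+\tau+\eta\ge V,\qquad \rho_{k+1}+\tau+\eta\ge\tfrac12(\rho_k+\tau+\eta).$$

Hence $\rho_t+\tau+\eta\ge2^{-t}V$.

By Lemma 1, the last reduced circuit has a tridiagonal controller with output magnitude at least $\rho_t-\eta$. This controller has at most $s$ interconnections. Return either its extension to the original circuit or the best decoupled controller, whichever is better. The output magnitude is at least

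$$\frac{(\rho_t-\eta)+\tau}{2}\ \ge\ \frac{V}{2^{t+1}}-\eta\ \ge\ \frac{sV}{4(m-1)}-\frac{V}{4m^2}\ \ge\ \frac{sV}{4m}.$$

Finally, Lemma 1 gives $\rho_k\le V$, so (6) holds whenever $N\ge5m$. One can therefore take $N\le7m$ at every level. The method uses $O(m\log m)$ matrix inversions, and the appendix verifies that polynomial precision suffices. ∎

*Remark 1:* With several open-circuited outputs, every linear combination of their voltages has the form (1). Taking the supremum over combinations of unit norm shows that $V_s\ge sV/(4m)$ also holds for the Euclidean norm of the output vector. The theorem does not claim to preserve additional specifications, such as a prescribed input admittance.

### C. Limits of polynomial-time design

Since $V\ge V_s$, Theorem 1 attains the fraction $s/(4m)$ of $V_s$. One might hope to do much better on circuits that possess a good sparse controller. The next theorem rules this out.

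*Theorem 2:* For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for circuits with $m$ ports and $V\le1$, it is NP-hard to distinguish the following cases:

i) Some switch setting gives $|h|\ge1-\varepsilon$.

ii) $V_s\le2s\,m^{\varepsilon-1}+\exp(-m^{c_\varepsilon})$ for every $s\ge0$.

The reduction starts from positive one-in-three satisfiability, which is NP-complete [11]. An instance has $n$ variables $t_j\in\{0,1\}$ and $n'$ clauses of the form $t_j+t_k+t_l=1$, and asks whether all clauses can hold.

The construction uses wave variables. A port with incident wave $f$ and outgoing wave $g$ has voltage $f+g$ and current $f-g$, and it takes in the power $|f|^2-|g|^2$. A separate passive load imposes $|f|\le|g|$. An open switch imposes $f=g$, and a closed switch imposes $f=-g$.

Let $\xi=(u,u',w_1,w_1',\dots,w_n,w_n')\in\mathbf C^{2n+2}$, and list the following pairs $(\phi,\psi)$ of linear forms in $\xi$:

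- the pair $(u,u')$;
- for each variable, $(w_j,\,u-w_j)$, $(w_j',\,u'-w_j')$, $(w_j,\,u'-w_j')$ and $(w_j',\,u-w_j)$;
- for each clause, $(w_j+w_k+w_l-u,\ u')$.

Each pair gives rise to two ports, labeled $(\phi,\psi)$ and $(\phi,-\psi)$. There are $K=8n+2n'+2$ ports in total. The port $(u,u')$ is the *left* port, $(u,-u')$ is the *right* port, and the others are controlled.

Write $(\phi_k,\psi_k)$ for the label of port $k$, and let $M$ be the matrix with rows $\phi_k-i\psi_k$. The matrix $M^*M$ is real, because the imaginary contributions of twin ports cancel. It is positive definite, because every coordinate of $\xi$ occurs among the forms. Define

$$S_0=\bar M(M^*M)^{-1}M^*.$$

This matrix is symmetric. It maps $M\xi$ to $\bar M\xi$, which has the same norm, and it annihilates the orthogonal complement of the range of $M$. For $0<\delta<1$, the strictly passive reciprocal network $g=(1-\delta)S_0f$ will be called a *stage*.

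*Lemma 4:* Suppose that the instance has no solution, and that the controlled ports of a stage carry separate passive loads. Let $P_{\rm in}$ be the power entering the left port and $P_{\rm out}$ the power leaving the right port. Then

$$P_{\rm out}\le\big(1-\sqrt\delta/52\big)P_{\rm in}.$$

*Proof:* For complex numbers $x,y$, write $x\wedge y=\mathrm{Im}(\bar xy)$. This product is real-bilinear and alternating. The first claim is that every $\xi$ satisfies

$$|u\wedge u'|\le25\max_{k\text{ controlled}}|\phi_k(\xi)\wedge\psi_k(\xi)|. \tag{11}$$

Suppose otherwise, and put $\nu=1/25$. Then $u,u'$ form a basis of $\mathbf C$ over the reals. For one variable, write

$$w_j=\alpha u+\beta u',\qquad w_j'=\alpha'u+\beta'u',\qquad D=\alpha\beta'-\beta\alpha'.$$

After division by $u\wedge u'$, the four products belonging to this variable are $-\beta$, $\alpha'$, $\alpha-D$ and $D-\beta'$. All have magnitude below $\nu$. Thus $|\alpha-\beta'|<2\nu$ and $|\alpha-\alpha\beta'|<\nu+\nu^2$, so

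$$|\alpha|\,|1-\alpha|<\nu+\nu^2+2\nu|\alpha|.$$

If $|\alpha|\ge1/4$, this gives $|1-\alpha|<6\nu+4\nu^2<1/4$. Hence each $\alpha$ is within $1/4$ of some $t_j\in\{0,1\}$.

The product belonging to a clause shows that its three values of $\alpha$ sum to within $\nu$ of $1$. Since $3/4+\nu<1$, the integers $t_j$ satisfy every clause. This contradiction proves (11).

Now write the incident waves as $f=M\xi+f^\perp$ with $M^*f^\perp=0$, so that $g=(1-\delta)\bar M\xi$. Put $P_k=|f_k|^2-|g_k|^2$. The power dissipated inside the stage is

$$\ell_0=\sum_kP_k=|f^\perp|^2+(2\delta-\delta^2)|M\xi|^2\ \ge\ 2\sqrt\delta\,|f^\perp|\,|M\xi|.$$

Since $|(M\xi)_k|^2-|(\bar M\xi)_k|^2=4\,\phi_k(\xi)\wedge\psi_k(\xi)$, every port satisfies

$$|P_k-4\,\phi_k(\xi)\wedge\psi_k(\xi)|\le\ell_0+2|f^\perp||M\xi|\le\ell_0+\ell_0/\sqrt\delta. \tag{12}$$

At controlled ports $P_k\le0$. Therefore

$$\ell:=P_{\rm in}-P_{\rm out}=\ell_0+\sum_{k\text{ controlled}}|P_k|.$$

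By (12), each controlled port has $4|\phi_k(\xi)\wedge\psi_k(\xi)|\le2\ell/\sqrt\delta$. Then (11) gives $4|u\wedge u'|\le50\ell/\sqrt\delta$. Applying (12) at the left port yields $P_{\rm in}\le52\ell/\sqrt\delta$, which is the assertion. ∎

*Proof of Theorem 2:* By repeating clauses, one may assume that $K$ exceeds any prescribed constant. Set $\delta=K^{-6}$ and $L=K^4$. Form a *chain* of $L$ stages, joining each right port to the next left port. Send a unit wave into its left end and no wave into its right end, and let $T$ be the wave leaving the right end.

*Step 1: Instances without a solution.* The power entering the chain is at most $1$. For any separate passive loads, Lemma 4 gives

$$|T|^2\le(1-\sqrt\delta/52)^L\le e^{-K/52}. \tag{13}$$

*Step 2: Instances with a solution.* Given a solution $(t_j)$, take

$$u=\tfrac12,\qquad u'=\tfrac i2,\qquad (w_j,w_j')=t_j(u,u').$$

At each controlled port, one of $\phi_k(\xi)$ and $\psi_k(\xi)$ vanishes. Close the switch in the first case and open it in the second.

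The waves $M\xi$ and $\bar M\xi$ satisfy these switch conditions. They give $(f,g)=(1,0)$ at the left port and $(f,g)=(0,1)$ at the right port. Repeating them in all stages solves the chain equations for $\delta=0$, with transmitted wave $1$. Let $\mathbf f,\mathbf g$ be these stacked waves, and note that $|\mathbf f|^2\le LK$.

Let $\mathbf f+\mathbf e$ and $\mathbf g+\mathbf e'$ be the actual waves for the same switches. They exist uniquely, since every stage is a strict contraction. The stage equations and convexity give

$$|\mathbf e'|^2\le|(1-\delta)\mathbf e-\delta\mathbf f|^2\le(1-\delta)|\mathbf e|^2+\delta|\mathbf f|^2.$$

The vector $\mathbf e$ vanishes at the two ends of the chain. Its other entries are a signed permutation of the other entries of $\mathbf e'$. Hence $|\mathbf e'|^2\ge|\mathbf e|^2+|T-1|^2$, and so

$$|T-1|^2\le\delta LK=1/K. \tag{14}$$

*Step 3: Parallel chains.* Fix an integer $d$ with $5/(d+5)\le\varepsilon$, and take $Q=K^d$ separate chains, each excited as above. Let $h$ be the average of their transmitted waves. There are $m=QL(K-2)<K^{d+5}$ controlled ports, so $Q\ge m^{1-\varepsilon}$.

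This system is a circuit in the sense of Section II. Indeed, joining ports preserves reciprocity and strict passivity. After the joined ports are eliminated, the controlled ports obey $g=Sf+g_0$, where $S=S^T$ and $|S|<1$, and $h$ is affine in $f$. The matrix $W=(I-S)(I+S)^{-1}$ is symmetric with positive definite real part. With $v=f+g$, the controller equation $f-g=-Yv$ becomes

$$v=(W+Y)^{-1}(W+I)g_0.$$

Since $f=(I+S)^{-1}(v-g_0)$, the output has the form (1). All data are rational and computable in polynomial time.

Consider any $k$ chains that the controller does not connect to the others. They form a passive system with incident power $k$. By the Cauchy–Schwarz inequality, the sum of their transmitted waves has magnitude at most $k$. In particular, $V\le1$.

If the instance has a solution, (14) gives case (i) for large $K$. Otherwise, a controller with $s$ interconnections touches at most $2s$ chains. These contribute at most $2s/Q$ to $|h|$, and all other chains obey (13). Therefore

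$$V_s\le2s/Q+e^{-K/104}.$$

For large $K$, this gives case (ii) with $c_\varepsilon=1/(d+6)$. ∎

*Corollary 1:* Let $\varepsilon\in(0,1)$, and let $s=s(m)\in\{1,\dots,m-1\}$ be computable in polynomial time. Unless P = NP, no polynomial-time algorithm finds, for every circuit, a controller with at most $s$ interconnections and

$$|h(Y)|\ge m^{\varepsilon}\,\frac sm\,V_s.$$

*Proof:* Apply Theorem 2 with $\varepsilon/2$. In case (i), $V_s\ge V_0\ge1/2$, so the algorithm would attain $s\,m^{\varepsilon-1}/2$. For large $m$, this exceeds the bound in case (ii). ∎

Theorem 1 and Corollary 1 answer Problem 2 up to a factor $m^\varepsilon$, for every $\varepsilon>0$ and $s\ge1$. For $s=0$, Theorem 2 shows that the best decoupled design cannot be approximated within any polynomial factor unless P = NP.

## IV. ILLUSTRATIVE EXAMPLES

*Example 1 (the order $s/m$ is exact):* This example is in essence the opposite-polarization configuration of [7], without cross-polar leakage. Let $W=I$ and $h_0=0$. Let $a$ be the indicator vector of the first $\lfloor m/2\rfloor$ ports, and $b$ that of the other ports. Lemma 1 gives

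$$V=\tfrac12\sqrt{\lfloor m/2\rfloor\lceil m/2\rceil}\ge(m-1)/4.$$

Suppose that $s$ interconnections touch $k_1$ ports of the first group and $k_2$ of the second, so that $k_1+k_2\le2s$. An untouched port contributes nothing, since $a_kb_k=0$. Lemma 1, applied to the touched ports, gives $|h|\le\frac12\sqrt{k_1k_2}\le s/2$. In particular, $V_0=0$. Combining this with Theorem 1 answers Problem 1 up to a constant factor:

$$\frac{s}{4m}\ \le\ \inf\frac{V_s}{V}\ \le\ \frac{2s}{m-1},\qquad 0\le s\le m-1. \tag{15}$$

This example has no mutual coupling. Thus arbitrary reciprocal coupling worsens the worst-case ratio by at most a constant factor.

*Example 2 (reciprocity is needed):* Let $h_0=0$, $0<\delta<1$, and

$$a=(1,0,\dots,0)^T,\qquad b=\frac{(0,1,\dots,1)^T}{\sqrt{m-1}},\qquad W=I-2(1-\delta)ba^T.$$

The Hermitian part of $W$ is at least $\delta I$, so (2) gives a strictly passive network for large $\kappa$. This network is not reciprocal. The Sherman–Morrison formula yields

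$$h(Y)=\frac{\chi}{1-2(1-\delta)\chi},\qquad \chi=a^T(I+Y)^{-1}b.$$

By Lemma 1, $\chi$ can approach $1/2$, so $V\ge1/(2\delta)$.

With at most $m-2$ interconnections, the connected component of port 1 in the controller misses some port. Lemma 1, applied to that component, gives $|\chi|\le\frac12\sqrt{1-1/(m-1)}$, and hence $|h|\le m-1$. It follows that

$$V_{m-2}/V\le2\delta(m-1),$$

which tends to zero with $\delta$. For nonreciprocal networks, omitting even one of the $m-1$ interconnections can therefore cost an arbitrarily large factor.

## V. CONCLUSIONS

This paper quantifies the trade-off raised in [1], for one source and one output of a strictly passive reciprocal network at a single frequency. In the worst case, $s$ freely placed interconnections retain a fraction of order $s/m$ of the optimal voltage, and hence of order $(s/m)^2$ of the optimal power. A polynomial-time halving procedure attains this order, and improving its approximation guarantee by any fixed power of $m$ is NP-hard. The exact constant in (15), and the corresponding trade-off under an input admittance constraint, remain open.

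## REFERENCES

[1] J. Lavaei, A. Babakhani, A. Hajimiri and J. C. Doyle, "Solving large-scale linear circuit problems via convex optimization," *IEEE Conference on Decision and Control*, Shanghai, 2009.

[2] J. Lavaei, A. Babakhani, A. Hajimiri and J. C. Doyle, "Solving large-scale hybrid circuit-antenna problems," *IEEE Transactions on Circuits and Systems I*, vol. 58, no. 2, 2011.

[3] M. Nerini, S. Shen, H. Li and B. Clerckx, "Beyond diagonal reconfigurable intelligent surfaces utilizing graph theory: modeling, architecture design, and optimization," *IEEE Transactions on Wireless Communications*, 2024.

[4] M. Nerini, H. Li and B. Clerckx, "Global optimal closed-form solutions for intelligent surfaces with mutual coupling: is mutual coupling detrimental or beneficial?" arXiv:2411.04949.

[5] Z. Wu, M. Nerini and B. Clerckx, "Beyond-diagonal RIS architecture design and optimization under physics-consistent models," arXiv:2510.12366.

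[6] M. Nerini and B. Clerckx, "Pareto frontier for the performance-complexity trade-off in beyond diagonal reconfigurable intelligent surfaces," arXiv:2305.19773.

[7] M. Nerini and B. Clerckx, "Dual-polarized beyond diagonal RIS," arXiv:2412.16097.

[8] H. Li, S. Shen and B. Clerckx, "A dynamic grouping strategy for beyond diagonal reconfigurable intelligent surfaces with hybrid transmitting and reflecting mode," *IEEE Transactions on Vehicular Technology*, 2023.

[9] A. Salmi, V. Viikari and P. del Hougne, "Electromagnetically consistent bounds on information transfer in real-world RIS-parametrized wireless channels," arXiv:2601.20017.

[10] R. F. Harrington and J. R. Mautz, "Control of radar scattering by reactive loading," *IEEE Transactions on Antennas and Propagation*, vol. 20, no. 4, 1972.

[11] T. J. Schaefer, "The complexity of satisfiability problems," *ACM Symposium on Theory of Computing*, 1978.

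## APPENDIX

*Proof of Lemma 1:* Let $x=(W+Y)^{-1}q$. Passivity gives $\mathrm{Re}(x^*q)\ge x^*Rx$, or equivalently

$$(x-\tfrac12R^{-1}q)^*R\,(x-\tfrac12R^{-1}q)\le\tfrac14q^*R^{-1}q.$$

Part (i) follows from the Cauchy–Schwarz inequality.

For part (ii), assume $\rho>0$. The map $x\mapsto h_0+a^Tx$ sends the open ellipsoid

$$\mathcal E=\{x:\mathrm{Re}(x^*b)>x^*Rx\}$$

onto the open disc with center $h_c$ and radius $\rho$. The points with $d_k:=\mathrm{Im}(\bar x_kx_{k+1})\ne0$ for all $k<m$ are dense in $\mathcal E$, and they have no zero entries.

For such a point, put $y=b-Wx$ and $\pi_k=\mathrm{Re}(\bar x_ky_k)$. Define a tridiagonal matrix by

$$Y_{k,k+1}=Y_{k+1,k}=i\beta_k,\qquad \beta_k=-(\pi_1+\dots+\pi_k)/d_k,$$

with the diagonal determined by $Yx=y$. Taking out-of-range terms to be zero, one obtains

$$|x_k|^2\,\mathrm{Re}\,Y_{kk}=\pi_k-\beta_{k-1}d_{k-1}+\beta_kd_k.$$

This is zero for $k<m$, and equals $\mathrm{Re}(x^*b)-x^*Rx>0$ for $k=m$. Hence $Y$ is a controller, and $h(Y)=h_0+a^Tx$. ∎

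*Precision in Theorem 1:* It must be checked that bit lengths do not compound over the levels. Let $\mu$ be the least eigenvalue of $R$, and put $\Lambda=|W|+|W|^2/\mu$. Every circuit met by the algorithm is the original circuit or a reduction of it. By (4) and the definition of $W'$, it satisfies $\mathrm{Re}\,W'\succeq\mu I$ and $|W'|\le\Lambda$.

For real diagonal $B$, let $z_k$ be the $k$-th column of $Z=(W'+iB)^{-1}$. Then $|z_k|\le1/\mu$. The identity $Z(W'+iB)=I$ also gives $|B_{kk}|\,|z_k|\le1+\Lambda/\mu$. Since $\partial Z/\partial B_{kk}=-iz_kz_k^T$, it follows that

$$\left|\frac{\partial Z}{\partial(\arctan B_{kk})}\right|=(1+B_{kk}^2)|z_k|^2\le C:=\mu^{-2}+(1+\Lambda/\mu)^2.$$

The normalized vectors $p$ and $c$ in (7) have squared Euclidean norm at most $8\Lambda V$.

At each level, first obtain (7) with tolerance $\eta/4$. The proof of Lemma 2 needs only a rational approximation $u$ of $\zeta c$, so this takes time polynomial in the size of the current circuit and of $\eta$. Then round the susceptances so that each $\arctan B_{kk}$ moves by at most $\eta/(32m\Lambda VC)$. This preserves (7).

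The rounded susceptances can be chosen as rationals whose length is bounded by one polynomial in the original input size, independently of the level. Each reduced circuit is obtained from the original data and these loads by a single block elimination, so it also has polynomial size.

The index in Lemma 3 is selected by maximizing the rational number $\rho'^2$, and controllers are compared through the rational numbers $|h|^2$. The final application of Lemma 1 needs only a rational point of $\mathcal E$ near a maximizer, with all $d_k\ne0$. Such a point is obtained by moving slightly inward and rounding to polynomially many bits, one coordinate at a time so as to keep each $d_k$ nonzero. ∎
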